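\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,hyperref}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\orth}{orth}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{hp}{Assumption}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}

\title{A Best-Approximation Error Bound for the Low-Rank Strang Splitting\\
When the Retained Singular Values Dominate the Normal Component}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the fixed-rank Strang splitting of Scalone and Guglielmi for stiff matrix differential equations. We assume parabolic smoothing, a regular initial value, and a smooth, compatible nonlinearity whose component normal to the rank-$r$ manifold is bounded by a small $\eps$ near the solution. For step size $\tau$ and small initial error $\delta$, we prove the bound $O(\tau^2+\delta+\eps)$, without a logarithmic factor. Our main result replaces $\eps$ by $\tau\eps$ plus the best rank-$r$ approximation error of the exact solution, provided that its $r$th singular value stays above a fixed multiple of $\eps$. The constant then depends on the regularity of the leading singular vectors. For a Hermitian linear part, we bound this regularity by $r$ and the initial data, or by $r(1+|\log\eps|)$. Examples show that neither the best-approximation term nor the condition on the singular values can be omitted.
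\end{abstract}

\section*{Introduction}

This paper is concerned with low-rank approximations of the solution of
\begin{equation}\label{eq}
\dot X(t)=AX(t)+X(t)A^*+G(t,X(t)),\qquad X(0)=X^0\in\C^{m\times m},\qquad 0\le t\le T.
\end{equation}
The matrix $A$ is stiff, typically a discretized elliptic operator, and $G$ is not.

Dynamical low-rank approximation \cite{KL} evolves a matrix of rank $r$ by projecting the vector field onto the tangent space of the rank-$r$ manifold. Several integrators for it have error bounds that are insensitive to small singular values \cite{KLW,KV,CKL,BUG2}; see \cite{ZH,Z} for recent methods of higher order. These bounds measure the low-rank error by $\eps$, a bound for the normal component of the vector field. The same is true for the splitting method of \cite{OPW} and the exponential methods of \cite{CV}, which are designed for stiff problems. However, $\eps$ can be much larger than the best approximation error
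\begin{equation}\label{dr}
d_r=\max_{0\le t\le T}\ \min_{\operatorname{rank}Z\le r}\|X(t)-Z\|,
\end{equation}
because the stiff part may damp the normal component before it accumulates.

Scalone and Guglielmi \cite{SG} combine the exact linear flow with the midpoint basis-update and Galerkin (BUG) integrator of \cite{BUG2} in a Strang splitting. For step size $\tau$ and initial error $\delta$, their Theorem~1 states the global error bound
\begin{equation}\label{claim}
c_0\tau^2(1+|\log\tau|)+c_1\delta+c_2\tau\eps .
\end{equation}
The last term cannot be correct in general, since no matrix of rank $r$ beats the best approximation (Section~\ref{ex1}). The local estimate $C\tau(\tau^2+\eps)$ used in \cite{SG} sums to $C(\tau^2+\eps)$.

We analyze the same method. Our hypotheses are those of \cite{SG}, except that we bound the normal component in a neighborhood of the solution and make the regularity of $X^0$ explicit. Section~\ref{examples} shows that both changes are needed. For small $\delta$ and $\eps$, we first prove the bound $C(\tau^2+\delta+\eps)$, which has no logarithm. We then show that, if $\sigma_r(X(t))\ge\mu\eps$ on $[0,T]$ for a fixed $\mu>0$, the error is at most
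\begin{equation}\label{new}
C(1+\beta)^2\,(\tau^2+\delta+\tau\eps+d_r).
\end{equation}
Here $\beta$ measures the action of $A$ and $A^*$ on the $r$ leading singular vectors of $X(t)$. For Hermitian $A$, it can be replaced by a quantity that depends only on $r$ and $X^0$, or by $r(1+|\log\eps|)$. Under the condition on $\sigma_r$, the term $\tau\eps$ of \eqref{claim} is thus recovered, at the price of the factor $(1+\beta)^2$ and the unavoidable term $d_r$. For $A=0$ we have $\beta=0$, and \eqref{new} sharpens the fixed-rank bound of \cite{BUG2} for the midpoint BUG integrator itself.

Bounds in terms of the best approximation error are known for the time-continuous approximation. They go back to Koch and Lubich \cite{KL}; see also \cite{MNZ,FL,Conte}. Their constants deteriorate as $\sigma_r\to0$, in \cite{KL} exponentially in $1/\sigma_r$. In \eqref{new}, the constant $C$ depends on $\sigma_r$ only through the lower bound $\mu$ for $\sigma_r/\eps$. Quasi-optimal ranks for a different class of integrators, based on iterative thresholding, are studied in \cite{BDS}. For full-rank Strang splittings, the logarithm appears in \cite{EO1}, and it is avoided under additional spatial regularity in \cite{FOS,BV}. We are not aware of an earlier bound of the form \eqref{new} for a fixed-rank integrator.

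The proof rests on two observations. First, the part of the local error of size $\tau\eps$ is normal to the manifold. Second, a bound for the normal component in a whole neighborhood also controls the tangential component, and so limits the speed at which the singular subspaces rotate. It follows that the normal defects barely affect the tangential error, whereas the normal error is governed by $d_r$.

Section~\ref{method} recalls the method. Section~\ref{analysis} states and proves the error bounds. Section~\ref{examples} illustrates the gain and tests the hypotheses on explicit examples.

\section{The low-rank splitting method}\label{method}

We write $\|\cdot\|$ for the Frobenius norm and for the induced norm of linear maps on matrices. The spectral norm is $\|\cdot\|_2$, the Euclidean norm is $|\cdot|$, and $\langle Z,Z'\rangle=\operatorname{Re}\tr(Z^*Z')$. If $U$ has orthonormal columns, then $\Pi_U^\perp=I-UU^*$.

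\subsection{The subproblems}

Let
\[
\cA Z=AZ+ZA^*,\qquad E(t)Z=\ee^{t\cA}Z=\ee^{tA}Z\ee^{tA^*},\qquad t_k=k\tau,\qquad s_k=t_k-\tau/2 .
\]
Let $\Phi^G_\tau$ be the flow of $\dot W=G(t,W)$ over the current step. The full-rank Strang splitting is
\[
X^k=\cS_\tau(X^{k-1}),\qquad \cS_\tau=E(\tau/2)\circ\Phi^G_\tau\circ E(\tau/2).
\]

\subsection{The low-rank scheme}

Fix $1\le r<m$. A \emph{factored matrix} is a product $Y=USV^*$, where $U,V\in\C^{m\times r}$ have orthonormal columns and $S\in\C^{r\times r}$ may be singular. We call $N$ \emph{normal} at $Y$ if $U^*N=0$ and $NV=0$. The normal component of a matrix $Z$ is $\Pi_U^\perp Z\Pi_V^\perp$.

The map $E(t)$ acts on a factored matrix through QR decompositions of $\ee^{tA}U$ and $\ee^{tA}V$. Starting from a factored matrix $Y^0$, the method of \cite{SG} computes
\[
Y^k=\widetilde\cS_\tau(Y^{k-1}),\qquad \widetilde\cS_\tau=E(\tau/2)\circ\widetilde\Phi^G_\tau\circ E(\tau/2),
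\]
where $\widetilde\Phi^G_\tau$ is the following step from \cite{BUG2}.

\subsection{The midpoint BUG step}

Let $Z=U_0S_0V_0^*$ be given at time $a$. By $\orth$ we mean an orthonormal basis of the range. The \emph{Galerkin solution} for bases $U,V$ whose ranges contain those of $U_0,V_0$ solves
\[
\dot Y=UU^*G(t,Y)VV^*,\qquad Y(a)=Z .
\]
Only its small core $U^*YV$ has to be computed.

\begin{enumerate}
\item On $[a,a+\tau/2]$, solve
\[
\dot K=G(t,KV_0^*)V_0,\quad K(a)=U_0S_0,\qquad \dot\Lambda=G(t,U_0\Lambda^*)^*U_0,\quad \Lambda(a)=V_0S_0^* .
\]
Set $\widehat U=\orth(U_0,K(a+\tau/2))$ and $\widehat V=\orth(V_0,\Lambda(a+\tau/2))$.
\item Let $\widehat Y$ be the Galerkin solution for $\widehat U,\widehat V$ at time $a+\tau/2$, and put $\widehat G=G(a+\tau/2,\widehat Y)$.
\item Set $\overline U=\orth(\widehat U,\widehat G\widehat V)$ and $\overline V=\orth(\widehat V,\widehat G^*\widehat U)$. Let $\overline Y$ be the Galerkin solution for $\overline U,\overline V$ at time $a+\tau$.
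\item Keep $r$ leading singular triplets of the core of $\overline Y$. This gives $\widetilde\Phi_\tau^G(Z)=Z^+=U_1S_1V_1^*$.
\end{enumerate}
As in the analysis of \cite{SG}, these differential equations are taken to be solved exactly.

\section{Convergence analysis}\label{analysis}

\subsection{The main result}

Let $X$ solve \eqref{eq} on $[0,T]$, let $\|X^0-Y^0\|\le\delta$, and put $g(t)=G(t,X(t))$. For some $\gamma>0$, let
\[
\cU=\{(t,Z):\ 0\le t\le T,\ \|Z-X(t)\|<\gamma\}.
\]

\begin{hp}\label{hp}
There are constants $\omega,C_s,B,L,C_d,\eps\ge0$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item $\|E(t)\|\le\ee^{\omega t}$ and $\|\cA E(t)\|\le C_s\ee^{\omega t}/t$ for $t>0$.
\item On $\cU$, the map $G$ is twice continuously differentiable over $\mathbb R$, $\|G\|\le B$, and the first and second derivatives of $G$ are bounded by $L$.
\item $\|\Pi_U^\perp G(t,Y)\Pi_V^\perp\|\le\eps$ whenever $(t,Y)\in\cU$ and $Y=USV^*$ has rank $r$.
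\item $\|\cA g(t)\|\le C_d$ on $[0,T]$, and $\|X^0\|+\|\cA X^0\|\le C_d$.
\end{enumerate}
\end{hp}

By continuity, (c) also holds for singular $S$. Part (a) implies $\|\cA^jE(t)\|\le Ct^{-j}$ for $j\le3$ and $0<t\le T$. Applied to $Z=xx^*$, it also gives $\|\ee^{tA}\|_2\le\ee^{\omega t/2}$.

\begin{Remark}
In \cite{SG}, condition (c) is stated only along the continuous low-rank solution. The proof there invokes the local error bound of \cite{BUG2}, which assumes it in a neighborhood. That proof also treats time derivatives of $g$ as bounded. We use the condition on $X^0$ in (d) instead.
\end{Remark}

Let $U(t),V(t)\in\C^{m\times r}$ be orthonormal bases of the leading left and right singular subspaces of $X(t)$. Define
\begin{gather*}
b(t)=\|AU(t)\|_2+\|A^*U(t)\|_2+\|AV(t)\|_2+\|A^*V(t)\|_2,\qquad \beta=\int_0^Tb(t)\dd t,\\
J_0=\bigl|\tr\bigl(U(0)^*AU(0)+V(0)^*AV(0)\bigr)\bigr|.
\end{gather*}
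If $\sigma_r(X(t))=\sigma_{r+1}(X(t))$ for some $t$, the subspaces are not unique, and we put $\beta=J_0=0$. For a discrete Laplacian, $J_0$ is the Dirichlet energy of the leading singular vectors of $X^0$.

\begin{theorem}[Global error]\label{main}
Under Assumption~\ref{hp}, there are $\tau_0,\eta_0,C>0$, depending only on $\omega$, $C_s$, $B$, $L$, $C_d$, $\gamma$ and $T$, such that the following holds for $\tau\le\tau_0$, $\delta+\eps\le\eta_0$ and $t_n\le T$.
\begin{enumerate}[label=(\roman*)]
\item The method is well defined, and
\[
\|X(t_n)-Y^n\|\le C(\tau^2+\delta+\eps).
\]
\item If $\sigma_r(X(t))\ge\mu\eps$ on $[0,T]$ for some $\mu\in(0,1]$, then
\[
\|X(t_n)-Y^n\|\le C_\mu(1+\beta)^2\,(\tau^2+\delta+\tau\eps+d_r),
\]
where $C_\mu$ depends only on $\mu$ and the constants listed above.
\item If, in addition, $A$ is Hermitian, then the bound in (ii) holds with $\beta$ replaced by
\[
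\min\{\,r+J_0,\ r(1+|\log\eps|)\,\}.
\]
\end{enumerate}
\end{theorem}

\begin{Remark}
Letting $\tau\to0$ in (i) gives $d_r\le C(\delta+\eps)$. So, apart from the factor $(1+\beta)^2$, the bound (ii) is never worse than (i). The hypothesis of (ii) allows $\sigma_r$ to be far smaller than $\tau$, and there is no step size restriction in terms of $\sigma_r$, $\beta$ or $\|A\|$.
\end{Remark}

\subsection{Proofs}

We split the error as
\[
X(t_k)-Y^k=\bigl(X(t_k)-X^k\bigr)+e^k,\qquad e^k=X^k-Y^k .
\]
Section~\ref{sec:full} treats the first term. Section~\ref{sec:lr} gives a first bound for $e^k$, and Sections~\ref{sec:sub}--\ref{sec:herm} refine it. Generic constants $C$, and those implied by $O(\cdot)$, depend only on the quantities listed in Theorem~\ref{main}. From Section~\ref{sec:sub} on, they may also depend on $\mu$. We always take $\tau_0\le1$ and $\eta_0\le\min\{1,\gamma/2\}$.

\subsubsection{The full-rank splitting}\label{sec:full}

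\begin{lemma}\label{lem:reg}
We have $\|\dot X\|\le C$ on $[0,T]$. Moreover, $g=g_1+g_2$ with
\[
\|g_1^{(j)}(t)\|\le Ct^{1-j}\quad(j=1,2,3),\qquad \|\dot g_2(t)\|+\|\ddot g_2(t)\|\le C .
\]
\end{lemma}

\begin{proof}
Let $G'(t)=\partial_XG(t,X(t))$ and $v_0=\dot X(0)$, so that $\|v_0\|\le C_d+B$. We have
\[
\dot X(t)=E(t)v_0+\int_0^tE(t-s)\dot g(s)\dd s,\qquad \dot g=\partial_tG+G'\dot X .
\]
Gronwall's inequality bounds $\dot X$ and $\dot g$. Hence $\ddot g=G'\ddot X+O(1)$ and $\|G'(t)-G'(0)\|\le Ct$. Differentiating the formula for $\dot X$ gives
\[
\ddot X(s)=\cA E(s)v_0+\dot g(s)+\int_0^s\cA E(s-\xi)\dot g(\xi)\dd\xi .
\]
The function $y=t\ddot X$ solves $\dot y=\cA y+\ddot X+t\ddot g$ with $y(0)=0$. Inserting the last display into its variation-of-constants formula yields
\[
t\ddot X(t)=t\cA E(t)v_0+\int_0^t\bigl[E(t-s)+(t-s)\cA E(t-s)\bigr]\dot g(s)\dd s+\int_0^tE(t-s)\,s\ddot g(s)\dd s .
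\]
By (a) and Gronwall's inequality, $t\ddot X$ is bounded, and so is $t\ddot g$. Both integrals are then $O(t)$, that is, $\ddot X(t)=\cA E(t)v_0+O(1)$.

Put $g_1(t)=G'(0)\int_0^tE(s)v_0\dd s$ and $g_2=g-g_1$. The bounds for $g_1$ and $\dot g_2$ follow from (a). Finally,
\[
\ddot g_2(t)=(G'(t)-G'(0))\cA E(t)v_0+O(1)=O(1). \qedhere
\]
\end{proof}

\begin{prop}\label{prop:full}
For sufficiently small $\tau_0$, we have $\|X(t_n)-X^n\|\le C\tau^2$ whenever $t_n\le T$.
\end{prop}

\begin{proof}
As in \cite{EO1,SG}, we compare the method with the midpoint rule. We estimate the quadrature error over the whole interval at once, so that contributions of different steps can cancel.

Let $t\le T$ be one of the points $t_k$ or $s_k$, and let $w_j(t)$ be the length of $[t_{j-1},t_j]\cap[0,t]$. Put $\kappa(s)=\frac12\dist(s,\tau\mathbb Z)^2$. Integration by parts on each half step gives
\[
Q_t[F]:=\int_0^tF(s)\dd s-\sum_jw_j(t)F(s_j)=-\int_0^t\kappa'(s)F'(s)\dd s .
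\]
We claim that
\begin{equation}\label{quad}
Q_t[F]=O(\tau^2)\qquad\text{for }F(s)=E(t-s)g(s).
\end{equation}
Write $F=F_1+F_2$, where
\begin{align*}
F_1(s)&=E(t-s)\bigl[g(t)+(s-t)\dot g_2(t)+g_1(s)-g_1(t)\bigr],\\
F_2(s)&=E(t-s)\bigl[g_2(s)-g_2(t)-(s-t)\dot g_2(t)\bigr].
\end{align*}
By (a) and Lemma~\ref{lem:reg}, $\|F_2''\|\le C$ and $F_2'(t)=0$. Hence $Q_t[F_2]=\int_0^t\kappa F_2''\dd s=O(\tau^2)$.

By (a), (d), Lemma~\ref{lem:reg} and the Leibniz rule,
\[
\|F_1^{(j)}(s)\|\le C\min\{s,t-s\}^{1-j},\qquad j=1,2,3 .
\]
Since $|\kappa'|\le\tau/2$, the points within distance $\tau$ of $0$ or $t$ contribute $O(\tau^2)$ to $Q_t[F_1]$. This settles the case $t\le2\tau$. The periodic function $\kappa_0=\kappa-\tau^2/24$ has mean zero, so it has a periodic antiderivative $\kappa_1=O(\tau^3)$. For $t>2\tau$, therefore,
\[
\int_\tau^{t-\tau}\kappa'F_1'\dd s=\bigl[\kappa_0F_1'-\kappa_1F_1''\bigr]_\tau^{t-\tau}+\int_\tau^{t-\tau}\kappa_1F_1'''\dd s=O(\tau^2).
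\]
This proves \eqref{quad}.

Now let $W_k$ solve $\dot W_k=G(t,W_k)$ with $W_k(t_{k-1})=E(\tau/2)X^{k-1}$. Put $M_k=W_k(s_k)$ and $\Gamma_k=G(s_k,M_k)$. As long as these curves stay in $\cU$, (b) bounds their first three derivatives, and so
\[
X^k=E(\tau)X^{k-1}+\tau E(\tau/2)\Gamma_k+O(\tau^3),\qquad
M_k=E(\tau/2)X^{k-1}+\tfrac\tau2\Gamma_k+O(\tau^2).
\]
Setting $\widetilde X(t_k)=X^k$ and $\widetilde X(s_k)=M_k$, we obtain
\[
\widetilde X(t)=E(t)X^0+\sum_jw_j(t)E(t-s_j)\Gamma_j+O(\tau^2).
\]
By \eqref{quad}, $X(t)$ satisfies the same formula with $g(s_j)$ in place of $\Gamma_j$. Thus
\[
\|X(t)-\widetilde X(t)\|\le C\tau^2+C\sum_jw_j(t)\|X(s_j)-\widetilde X(s_j)\| .
\]
For small $\tau_0$, the discrete Gronwall inequality gives the assertion.

The curves do stay in $\cU$, by induction on $k$. Indeed, $E(\tau/2)X(t_{k-1})=X(s_k)+O(\tau)$ and $X$ is Lipschitz continuous. So the bound at $t_{k-1}$ keeps $W_k$ within $O(\tau)$ of $X$.
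\end{proof}

\subsubsection{The local error of the low-rank step}\label{sec:lr}

The next lemma follows the proof of \cite[Theorem~1]{BUG2} and the treatment of truncation in \cite{KV}. What we add is the direction of the leading defects.

\begin{lemma}\label{lem:loc}
Let $Z=U_0S_0V_0^*$ satisfy $\|Z-X(a)\|\le\gamma/2$, where $a+\tau\le T$. For sufficiently small $\tau_0$,
\begin{equation}\label{loc}
\Phi_\tau^G(Z)-Z^+=N_0+N_1+O(\tau^3+\tau^2\eps),\qquad \|N_0\|+\|N_1\|\le C\tau(\tau^2+\eps),
\end{equation}
where $N_0$ is normal at $Z$ and $N_1$ is normal at $Z^+=U_1S_1V_1^*$. In particular,
\begin{equation}\label{euler}
Z^+=Z+\tau G(a,Z)+O(\tau^2+\tau\eps).
\end{equation}
\end{lemma}

\begin{proof}
Let $W$ solve $\dot W=G(t,W)$ with $W(a)=Z$, and put $G_0=G(a,Z)$. The curves $W$, $KV_0^*$, $U_0\Lambda^*$ and the two Galerkin solutions start at $Z$ and have speed at most $B$. They and their best rank-$r$ approximations therefore stay within $2B\tau$ of $Z$. For small $\tau_0$, all points used below lie in $\cU$.

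\emph{Distance from rank $r$.} Let $h(t)$ be the distance of $W(t)$ from the matrices of rank at most $r$. Let $Y=USV^*$ be a truncated singular value decomposition of $W(t)$. Then $h(t')\le\|\Pi_U^\perp W(t')\|$, with equality at $t'=t$, and $\Pi_U^\perp W(t)=W(t)-Y$ is normal at $Y$. By (b) and (c), the upper right Dini derivative of $h^2$ is at most
\[
2\langle W-Y,G(t,W)\rangle\le2h(Lh+\eps).
\]
Since $h(a)=0$, we get $h\le C\tau\eps$ on $[a,a+\tau]$.

\emph{The Galerkin solutions.} Define orthogonal projections by $\widehat PZ'=\widehat U\widehat U^*Z'\widehat V\widehat V^*$ and $\overline PZ'=\overline U\,\overline U^*Z'\overline V\,\overline V^*$. The matrix
\[
K(a+\tau/2)-K(a)=\tfrac\tau2G_0V_0+O(\tau^2)
\]
has its range in that of $\widehat U$. Hence $\|\Pi_{\widehat U}^\perp G_0V_0\|\le C\tau$, and in the same way $\|U_0^*G_0\Pi_{\widehat V}^\perp\|\le C\tau$. From
\[
G_0=G_0V_0V_0^*+U_0U_0^*G_0\Pi_{V_0}^\perp+\Pi_{U_0}^\perp G_0\Pi_{V_0}^\perp
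\]
and (c), it follows that $\|(I-\overline P)G_0\|\le\|(I-\widehat P)G_0\|\le C(\tau+\eps)$. Along all our curves, $G=G_0+O(\tau)$. Both Galerkin solutions thus differ from $W$ by $O(\tau^2+\tau\eps)$.

\emph{The defects.} Subtract the integral equations for $W$ and for the second Galerkin solution, and apply the midpoint rule. This gives
\begin{align*}
W(a+\tau)-\overline Y&=(I-\overline P)\int_a^{a+\tau}G(t,W(t))\dd t+O(\tau^3+\tau^2\eps)\\
&=N_0+O(\tau^3+\tau^2\eps),\qquad N_0:=\tau(I-\overline P)\widehat G .
\end{align*}
Let $\widehat N=\Pi_{\widehat U}^\perp\widehat G\,\Pi_{\widehat V}^\perp$. By the construction of $\overline U$ and $\overline V$, the projection $\overline P$ fixes $\widehat G-\widehat N$. So $N_0=\tau(I-\overline P)\widehat N$. The ranges of $U_0$ and $V_0$ lie in those of $\widehat U$ and $\widehat V$, and hence in those of $\overline U$ and $\overline V$. Therefore $U_0^*N_0=0$ and $N_0V_0=0$.

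Truncating the core of $\widehat Y$ gives a factored matrix $\widehat Y_r$ whose bases lie in the ranges of $\widehat U$ and $\widehat V$. By the first two parts of the proof, $\|\widehat Y-\widehat Y_r\|\le C(\tau^2+\tau\eps)$. Applying (c) at $\widehat Y_r$ gives $\|\widehat N\|\le\eps+C(\tau^2+\tau\eps)$, which bounds $N_0$.

Finally, $N_1=\overline Y-Z^+$ is normal at $Z^+$, and $\|N_1\|\le\|\overline Y-W(a+\tau)\|+h(a+\tau)$. This proves \eqref{loc}. Taylor expansion of $W$ gives \eqref{euler}.
\end{proof}

\begin{prop}\label{prop:eps}
For sufficiently small $\tau_0$ and $\eta_0$, the matrices $Z_k=E(\tau/2)Y^{k-1}$ satisfy $\|Z_k-X(t_{k-1})\|\le\gamma/2$, and $\|e^k\|\le C(\tau^2+\delta+\eps)$. Moreover,
\begin{equation}\label{rec}
e^k=E(\tau)e^{k-1}+E(\tau/2)(N_0^k+N_1^k)+O\bigl(\tau\|e^{k-1}\|+\tau^3+\tau^2\eps\bigr),
\end{equation}
where $N_0^k,N_1^k$ are the defects of Lemma~\ref{lem:loc} for $Z=Z_k$ and $a=t_{k-1}$.
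\end{prop}

\begin{proof}
Suppose that the bound for $e^{k-1}$ holds. By Proposition~\ref{prop:full}, $Z_k=X(t_{k-1})+O(\tau+\delta+\eps)$, so Lemma~\ref{lem:loc} applies. By (b),
\[
\Phi^G_\tau(Z')-\Phi_\tau^G(Z_k)=Z'-Z_k+O(\tau\|Z'-Z_k\|)\qquad\text{for }Z'=E(\tau/2)X^{k-1}.
\]
Together with \eqref{loc}, this gives \eqref{rec}, and hence
\begin{equation}\label{crude}
\|e^k\|\le(1+C\tau)\|e^{k-1}\|+C\tau(\tau^2+\eps).
\end{equation}
Summing \eqref{crude} closes the induction.
\end{proof}

\subsubsection{The motion of the singular subspaces}\label{sec:sub}

The singular vectors of a moving matrix can in general rotate at a speed of order $1/\sigma_r$. Condition (c) prevents this. The reason is that a direction carrying a small singular value becomes a normal direction after a small perturbation.

\begin{lemma}\label{lem:rel}
Let $Y=USV^*$ be a factored matrix with $\|Y-X(t)\|\le\gamma/2$. For all $w\in\C^m$,
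\[
|\Pi_U^\perp G(t,Y)w|\le C(\eps|w|+|Yw|),\qquad |\Pi_V^\perp G(t,Y)^*w|\le C(\eps|w|+|Y^*w|).
\]
If $(\sigma_j,u_j,v_j)$ is a singular triplet of $Y$ with $\sigma_j>0$, then $|u_j^*G(t,Y)v_j|\le C(\eps+\sigma_j)$.
\end{lemma}

\begin{proof}
By (c), the component of $w$ orthogonal to $V$ contributes at most $\eps|w|$ to the first expression, and $Y$ annihilates it. So it suffices to consider a unit vector $v$ in the range of $V$. If $|Yv|\ge\gamma/2$, we use $\|G\|\le B\le2B|Yv|/\gamma$.

Otherwise, put $Y'=Y(I-vv^*)$. Then $\|Y-Y'\|=|Yv|$, and so $(t,Y')\in\cU$. Complete $v$ to an orthonormal basis of the range of $V$. In this basis, replace $v$ by a unit vector orthogonal to that range, which is possible because $r<m$. We obtain a factorization $Y'=US'V'^*$ with $V'^*v=0$. By (c) and (b),
\[
|\Pi_U^\perp G(t,Y)v|\le|\Pi_U^\perp G(t,Y')v|+L|Yv|\le\eps+L|Yv| .
\]
The second inequality of the lemma follows in the same way by taking adjoints.

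For the last one, take $v=v_j$ and assume again that $\sigma_j<\gamma/2$. Then $Y'=Y-\sigma_ju_jv_j^*$, and we can also replace $u_j$ in the left basis. Now (c) gives $|u_j^*G(t,Y')v_j|\le\eps$, and (b) completes the proof.
\end{proof}

Until the end of Section~\ref{sec:herm}, we assume that
\begin{equation}\label{gap}
\sigma:=\mu\eps>0,\qquad \sigma_r(X(t))\ge\sigma\ \text{ on }[0,T],\qquad d_r\le\sigma/8 .
\end{equation}
The projectors onto the leading singular subspaces are then continuously differentiable. We may therefore choose $U(t)$ and $V(t)$ continuously differentiable, with $U^*\dot U=V^*\dot V=0$. Write
\[
X=X_r+X_\perp,\qquad X_r=USV^*,\qquad S=U^*XV .
\]
Here $X_\perp$ is normal at $X_r$, $\|X_\perp\|\le d_r$, and $\|S^{-1}\|_2\le1/\sigma$.

\begin{lemma}\label{lem:frames}
Under \eqref{gap},
\begin{equation}\label{frames}
\begin{aligned}
\dot U&=\Pi_U^\perp AU+X_\perp(A^*V+\dot V)S^{-1}+F_U,\\
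\dot V&=\Pi_V^\perp AV+X_\perp^*(A^*U+\dot U)S^{-*}+F_V,
\end{aligned}
\qquad \|F_U\|_2+\|F_V\|_2\le C .
\end{equation}
Put $\theta_k=\tau+\int_{t_{k-1}}^{t_k}b(\xi)\dd\xi$. For $t_{k-1}\le s\le t\le t_k$,
\begin{equation}\label{transport}
\|\ee^{(t-s)A}U(s)-U(t)\|_2+\|\ee^{(t-s)A^*}U(t)-U(s)\|_2\le C\theta_k ,
\end{equation}
and the same holds for $V$.
\end{lemma}

\begin{proof}
Differentiating $XV=US$ and applying $\Pi_U^\perp$ gives $\dot US=\Pi_U^\perp\dot XV+X_\perp\dot V$. Inserting \eqref{eq} yields the first equation of \eqref{frames}, with $F_U=\Pi_U^\perp gVS^{-1}$. We have $\|g-G(t,X_r)\|\le Ld_r$ and $X_rVS^{-1}=U$. Lemma~\ref{lem:rel} therefore gives
\[
\|F_U\|_2\le C(\eps/\sigma+1)+Ld_r/\sigma\le C .
\]
The equation for $\dot V$ follows in the same way from $X^*U=VS^*$.

Since $\|X_\perp\|_2\|S^{-1}\|_2\le1/8$, \eqref{frames} implies $\|\dot U\|_2+\|\dot V\|_2\le C(1+b)$. To obtain \eqref{transport}, integrate the identities
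\[
\frac{\mathrm d}{\mathrm d\xi}\,\ee^{(t-\xi)A}U(\xi)=\ee^{(t-\xi)A}(\dot U-AU),\qquad
\frac{\mathrm d}{\mathrm d\xi}\,\ee^{(\xi-s)A^*}U(\xi)=\ee^{(\xi-s)A^*}(\dot U+A^*U)
\]
over $[s,t]$.
\end{proof}

\subsubsection{The best-approximation bound}\label{sec:best}

Put $\eta=\tau^2+\delta+\tau\eps+d_r$.

\begin{prop}\label{prop:best}
There is a constant $c\in(0,1/8]$ with the following property. If \eqref{gap} holds and $(1+\beta)^2\eta\le c\sigma$, then $\|X(t_n)-Y^n\|\le C(1+\beta)\eta$ whenever $t_n\le T$.
\end{prop}

\begin{proof}
The constants in this proof do not depend on $c\le1/8$. The hypothesis implies $\tau^2\le\eps$, so $\|N_i^k\|\le C\tau\eps$. Let
\[
P(t)Z=Z-\Pi_{U(t)}^\perp Z\,\Pi_{V(t)}^\perp
\]
be the orthogonal projection onto the tangent space at $X_r(t)$, and define
\[
p_k=\|P(t_k)e^k\|,\qquad q_k=\|(I-P(t_k))e^k\|,\qquad \rho_k=\|Y^k-X_r(t_k)\| .
\]
By Proposition~\ref{prop:full} and \eqref{crude},
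\begin{equation}\label{rho}
\bigl|\rho_k-\|e^k\|\bigr|\le C\eta,\qquad \rho_k\le C(\rho_{k-1}+\eta),\qquad \rho_0\le\eta .
\end{equation}
In Steps 1--3 we fix $n\ge1$, assume that $\rho_k\le\sigma/4$ for $0\le k\le n$, and consider only such $k$. In particular, $\sigma_r(Y^k)\ge\sigma/2$.

\emph{Step 1: the normal error.} We use the curvature of the manifold, as in \cite{KL}. Let $Y=Y^k$, with pseudoinverse $Y^\dagger$, and evaluate $U$, $V$ and $X_r$ at $t_k$. Then
\[
\Pi_U^\perp Y\Pi_V^\perp=\Pi_U^\perp(Y-X_r)\,Y^\dagger\,(Y-X_r)\Pi_V^\perp ,
\]
and this matrix has norm at most $2\rho_k^2/\sigma$. Also $(I-P(t_k))X^k=X_\perp(t_k)+O(\tau^2)$. Hence
\begin{equation}\label{normal}
q_k\le C\eta+2\rho_k^2/\sigma .
\end{equation}
Since $\rho_k\le p_k+q_k+C\eta$ and $2\rho_k^2/\sigma\le\rho_k/2$, it follows that
\begin{equation}\label{rhop}
\rho_k\le2p_k+C\eta .
\end{equation}

\emph{Step 2: the defects are almost normal at $X_r(s_k)$.} Write $Z_k=U_0S_0V_0^*$ and $Z_k^+=U_1S_1V_1^*$. We claim that, for $i=0,1$,
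\begin{equation}\label{angles}
\|\Pi_{U_i}^\perp U(s_k)\|_2+\|\Pi_{V_i}^\perp V(s_k)\|_2\le C\Bigl(\theta_k+\frac{\rho_{k-1}+\tau^2}{\sigma}\Bigr).
\end{equation}
We treat the left bases; the right bases are handled by taking adjoints.

At time $t_{k-1}$ we have $U=X_rVS^{-1}$, and so $\|U-Y^{k-1}VS^{-1}\|_2\le\rho_{k-1}/\sigma$. The range of $\ee^{\tau A/2}Y^{k-1}$ lies in that of $U_0$. Therefore
\[
\|\Pi_{U_0}^\perp\ee^{\tau A/2}U(t_{k-1})\|_2\le C\rho_{k-1}/\sigma ,
\]
and \eqref{transport} gives \eqref{angles} for $i=0$.

Next, $Y^k=E(\tau/2)Z_k^+$ implies $\sigma_r(Z_k^+)\ge\ee^{-\omega\tau/2}\sigma/2$. For a unit vector $x\in\C^r$, put $w=V_1S_1^{-1}x$. Then $U_1x=Z_k^+w$ and $|w|\le C/\sigma$. By \eqref{euler}, $|Z_kw|\le1+C\tau/\sigma$. Using \eqref{euler} again, together with $\Pi_{U_0}^\perp Z_k=0$ and Lemma~\ref{lem:rel}, we find
\begin{align*}
|\Pi_{U_0}^\perp U_1x|&\le\tau\,|\Pi_{U_0}^\perp G(t_{k-1},Z_k)w|+C(\tau^2+\tau\eps)/\sigma\\
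&\le C\tau(\eps/\sigma+1+\tau/\sigma)+C(\tau^2+\tau\eps)/\sigma\ \le\ C(\tau+\tau^2/\sigma).
\end{align*}
Both bases have $r$ columns, so $\|\Pi_{U_1}^\perp U_0\|_2=\|\Pi_{U_0}^\perp U_1\|_2$. The inequality
\[
\|\Pi_{U_1}^\perp U(s_k)\|_2\le\|\Pi_{U_1}^\perp U_0\|_2+\|\Pi_{U_0}^\perp U(s_k)\|_2
\]
now gives \eqref{angles} for $i=1$.

By Lemma~\ref{lem:loc}, $N_i^k=\Pi_{U_i}^\perp N_i^k\Pi_{V_i}^\perp$. Multiply \eqref{angles} by $\|N_i^k\|\le C\tau\eps$, and use $\eps/\sigma=1/\mu$, $\tau\eps\le\eta$ and $\tau^3\le\theta_k\eta$. This yields
\begin{equation}\label{almost}
\|U(s_k)^*N_i^k\|+\|N_i^kV(s_k)\|\le C(\theta_k\eta+\tau\rho_{k-1}).
\end{equation}

\emph{Step 3: the tangential error.} For every matrix $Z$ we have $\|P(t)Z\|\le\|U(t)^*Z\|+\|ZV(t)\|$. Thus \eqref{transport} implies, for $s\in[t_{k-1},t_k]$,
\begin{equation}\label{leak}
\|P(t_k)E(t_k-s)Z\|\le C\bigl(\|U(s)^*Z\|+\|ZV(s)\|+\theta_k\|Z\|\bigr).
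\end{equation}
Apply $P(t_k)$ to \eqref{rec}, and split $e^{k-1}$ into its tangential and normal parts at $X_r(t_{k-1})$.
\begin{itemize}
\item By (a), the tangential part contributes at most $\ee^{\omega\tau}p_{k-1}$.
\item By \eqref{leak} with $s=t_{k-1}$, the normal part contributes at most $C\theta_kq_{k-1}$.
\item By \eqref{leak} with $s=s_k$ and \eqref{almost}, the defects contribute at most $C(\theta_k\eta+\tau\rho_{k-1})$.
\item By \eqref{rho}, the remainder in \eqref{rec} obeys the same bound as the defects.
\end{itemize}
With \eqref{normal} and \eqref{rhop}, we arrive at
\[
p_k\le(1+C\tau)p_{k-1}+C\theta_k\bigl(\eta+\rho_{k-1}^2/\sigma\bigr).
\]
We have $p_0\le\eta$ and $\sum_k\theta_k\le T+\beta$. Summing and using \eqref{rhop}, we obtain a constant $C_*\ge1$ such that
\begin{equation}\label{boot}
\rho_n\le C_*(1+\beta)\Bigl(\eta+\max_{k<n}\rho_k^2/\sigma\Bigr).
\end{equation}

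\emph{Step 4: induction.} We show that $\rho_n\le2C_*(1+\beta)\eta$ for all $n$. This holds for $n=0$ by \eqref{rho}. Suppose that it holds for all indices $k<n$. Then \eqref{rho} gives
\[
\rho_k\le CC_*(1+\beta)\eta\le CC_*c\,\sigma\qquad\text{for all }k\le n .
\]
If $c$ is small enough, this is at most $\sigma/4$, and \eqref{boot} applies. If also $4C_*^2c\le1$, then for $k<n$,
\[
\rho_k^2/\sigma\le4C_*^2(1+\beta)^2\eta^2/\sigma\le\eta .
\]
So \eqref{boot} closes the induction. Finally, $\|X(t_n)-Y^n\|\le\rho_n+d_r$.
\end{proof}

\subsubsection{Hermitian linear part}\label{sec:herm}

For Hermitian $A$, the leading terms of \eqref{frames} form the gradient flow of the generalized Rayleigh quotient; see \cite{HM}. We use this quotient as a Lyapunov function.

\begin{prop}\label{prop:herm}
If $A=A^*$ and \eqref{gap} holds, then $\beta\le C\min\{r+J_0,\ r(1+|\log\eps|)\}$.
\end{prop}

\begin{proof}
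By (a), $H=\frac\omega2I-A$ is positive semidefinite. Define
\[
J=\tr(U^*HU+V^*HV),\qquad R_U=\Pi_U^\perp AU,\qquad R_V=\Pi_V^\perp AV,\qquad \alpha=\|(R_U,R_V)\| .
\]
Then $J\ge0$ and
\begin{equation}\label{balpha}
b\le C(1+J+\alpha).
\end{equation}
Since $X_\perp A^*V=X_\perp R_V$ and $X_\perp^*A^*U=X_\perp^*R_U$, \eqref{frames} can be written as
\[
(\dot U,\dot V)=(R_U,R_V)+D,\qquad \|D\|\le\tfrac18(2\alpha+\|D\|)+C\sqrt r .
\]
Hence $\|D\|\le\frac27\alpha+C\sqrt r$. Using $U^*\dot U=V^*\dot V=0$, we get
\begin{equation}\label{lyap}
\dot J=-2\langle R_U,\dot U\rangle-2\langle R_V,\dot V\rangle\le-\alpha^2+Cr .
\end{equation}
Therefore $J(t)+\int_0^t\alpha^2\dd s\le J_0+Cr$, and \eqref{balpha} gives $\beta\le C(r+J_0)$.

For the second bound, put $\ell=1+|\log\eps|$. We have
\[
\dot S=U^*\dot XV=(U^*AU)S+S(V^*AV)+U^*gV .
\]
Let $(\sigma_j,u_j,v_j)$, $j\le r$, be the leading singular triplets of $X(t)$. By Lemma~\ref{lem:rel} and \eqref{gap}, $|u_j^*gv_j|\le C(\eps+\sigma_j)+Ld_r\le C\sigma_j$. Thus
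\[
\frac{\mathrm d}{\mathrm dt}\log|\det S|=r\omega-J+\operatorname{Re}\sum_{j=1}^r\frac{u_j^*gv_j}{\sigma_j}\le-J+Cr .
\]
Since $|\det S(0)|\le C_d^{\,r}$ and $|\det S(T)|\ge\sigma^r$, it follows that $\int_0^TJ\dd t\le Cr\ell$.

At $t=0$, the identity $\sigma_j(u_j^*Au_j+v_j^*Av_j)=u_j^*(\cA X^0)v_j$ and (d) give $\sigma J(0)\le Cr$. Multiplying \eqref{lyap} by $t+\sigma$ and integrating by parts, we obtain
\[
\int_0^T(t+\sigma)\alpha^2\dd t\le\sigma J(0)+\int_0^TJ\dd t+Cr\le Cr\ell .
\]
By the Cauchy--Schwarz inequality,
\[
\int_0^T\alpha\dd t\le(Cr\ell)^{1/2}\bigl(\log(1+T/\sigma)\bigr)^{1/2}\le C\sqrt r\,\ell .
\]
Now \eqref{balpha} gives $\beta\le Cr\ell$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{main}}

Part (i) follows from Propositions~\ref{prop:full} and~\ref{prop:eps}. If $\eps=0$, it implies (ii) and (iii). So let $\eps>0$.

If $(1+\beta)^2\eta\le c\mu\eps$, then \eqref{gap} holds, and Proposition~\ref{prop:best} gives (ii). Otherwise $\eps<(1+\beta)^2\eta/(c\mu)$, and (ii) follows from (i).

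For (iii), suppose first that $d_r>\mu\eps/8$. Then (i) bounds the error by $C_\mu\eta$. In the opposite case \eqref{gap} holds, and we combine (ii) with Proposition~\ref{prop:herm}. \qed

\subsection*{Further remarks}

The bounds are uniform in $m$ and $\|A\|$ for every family of problems that satisfies Assumption~\ref{hp} with common constants, provided that in (ii) and (iii) the same is true of $\mu$ and of the displayed prefactor. For entrywise nonlinearities, the constants in (b) may depend on $m$; this limitation is shared with \cite{SG}. Proposition~\ref{prop:best} shows that $(1+\beta)^2$ improves to $1+\beta$ when $(1+\beta)^2\eta\le c\mu\eps$. We do not know the optimal dependence on $\beta$.

\section{Examples}\label{examples}

We take $T=1$ throughout and denote the coordinate vectors by $e_j$. In Sections~\ref{ex1}--\ref{ex3}, $\tau$ is the reciprocal of an integer.

\subsection{A quadratic gain for a differential Lyapunov equation}

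Let $A$ be Hermitian, with orthonormal eigenvectors $\varphi_j$ and eigenvalues $-\lambda_j$, where $0\le\lambda_1\le\lambda_2\le\cdots$. For small $\eps$, take
\[
X^0=Y^0=\sum_{j\le r}a_j\varphi_j\varphi_j^*,\qquad 2\eps\,\ee^{2\lambda_r}\le a_j\le1 .
\]
Let $G=Q$ be constant, with $\|Q\|=\eps$, and let $Q$ be a linear combination of the matrices $\varphi_i\varphi_j^*$ with $1/\eps\le\lambda_i+\lambda_j\le2/\eps$. Its rank is not restricted.

Then $\|\cA Q\|\le2$, and Assumption~\ref{hp} holds with constants that depend only on $r$ and $\lambda_r$. Moreover, $\|X(t)-E(t)X^0\|\le\eps^2$. Hence $d_r\le\eps^2$, $\sigma_r(X(t))\ge\eps$ and $J_0\le2r\lambda_r$. Theorem~\ref{main}(iii) gives
\[
\|X(t_n)-Y^n\|\le C(r,\lambda_r)\,(\tau^2+\eps^2).
\]
A bound in terms of the normal component gives only $O(\tau^2+\eps)$.

\subsection{The best-approximation term is necessary}\label{ex1}

Let $m=2$, $r=1$, $A=0$, $X^0=Y^0=\diag(1,0)$ and $G=\diag(0,\eps)$, with $0<\eps<1$. Assumption~\ref{hp} and the hypotheses of \cite{SG} hold, with $\delta=0$, and $\sigma_1(X(t))=1$. Since $X(1)=\diag(1,\eps)$, every approximation of rank at most one has error at least $d_r=\eps$. On the other hand, \eqref{claim} tends to zero with $\tau$. So \eqref{claim} is false, the term $\eps$ in (i) is sharp, and $d_r$ cannot be removed from (ii).

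\subsection{The condition on the singular values is necessary}\label{ex2}

Let $m=2$, $r=1$, $A=0$ and $0<\eps\le1$. Choose a smooth real unit vector $u(t)$ with $u(0)=e_1$ and $u(t)=e_2$ for $t\ge\tau/2$. Put
\[
X(t)=\Bigl(\nu+\frac\eps8\,(t-\tau/2)_+^4\Bigr)u(t)u(t)^*,\qquad G(t)=\dot X(t),\qquad Y^0=X^0 .
\]
For sufficiently small $\nu>0$, we have $\|G\|\le\eps$, and the first two derivatives of $G$ are bounded independently of $\tau$ and $\eps$. Thus Assumption~\ref{hp} holds with common constants, and $\delta=d_r=\beta=0$.

In the first step, $K(\tau/2)=\Lambda(\tau/2)=X(\tau/2)e_1=0$ and $\widehat G=0$. All bases therefore equal $e_1$, and the new core is $e_1^*X(\tau)e_1=0$. In later steps $G(t)e_1=G(t)^*e_1=0$, so nothing changes. The error at $t=1$ is at least $\eps/128$, however small $\tau$ is. Hence (ii) fails without the lower bound on $\sigma_r$.

In this example, $X$ is itself the continuous low-rank solution, and the normal component of $G$ vanishes along it. Taking $\eps=1$ shows that it is not enough to impose (c) along that solution.

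\subsection{The regularity of the initial value is necessary}\label{ex3}

Let $m=3$, $r=2$, and
\[
A=\diag(0,-1/(2\tau),0),\qquad G(X)=X_{22}\,e_1e_1^*X,\qquad X^0=Y^0=\diag(1,1,0).
\]
The matrix $G(Y)$ is always tangential and $\cA g=0$. So Assumption~\ref{hp} holds with $\eps=0$ and common constants, except for the bound on $\cA X^0$. The bases span the invariant leading $2\times2$ block, and the BUG step is exact. For $t_n=1$, a direct computation gives
\[
\log X_{11}(1)-\log Y^n_{11}=\int_0^1\ee^{-s/\tau}\dd s-\tau\sum_{k=1}^n\ee^{-s_k/\tau}
=\tau\,(1-\ee^{-1/\tau})\Bigl(1-\frac1{2\sinh(1/2)}\Bigr).
\]
Both entries are at least one, so the error is bounded below by a positive multiple of $\tau$.

\section*{Conclusion}

Under Assumption~\ref{hp}, and for small $\delta$ and $\eps$, the low-rank Strang splitting of \cite{SG} has error $O(\tau^2+\delta+\eps)$, with no logarithmic loss. If the retained singular values of the solution stay above a fixed multiple of $\eps$, then $\eps$ can be replaced by $\tau\eps+d_r$, at the cost of the factor $(1+\beta)^2$. For Hermitian $A$, this factor is controlled by the rank together with either the initial energy $J_0$ or $|\log\eps|$. Whether a similar control holds for general $A$ remains open.

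\end{document}
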